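# Pressure Feedback Control of the Inviscid Moore–Greitzer Equation: Bounds on the Order of Smooth Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pressure feedback is known to suppress stall and surge in the three-state Moore–Greitzer model, which retains one harmonic of the stall wave. We study how far this extends to the underlying inviscid PDE, with cubic characteristic, positive rotation and inertia coefficients, and the stall profile measured in the Sobolev space $H^s$.

For each $n\ge2$ we construct a polynomial controller with $n$ states that measures only plenum pressure and makes the peak operating point locally asymptotically stable for $s>\frac12+\frac1{2n-1}$. Conversely, no time-invariant $C^2$ controller with $n$ states makes the peak Lyapunov stable for $0<s<\frac12+\frac1{4n+8}$, even if it also measures the mean flow and finitely many stall harmonics. If the linearized surge loop is Hurwitz, stability fails for all $0<s<1$. The least order of such a stabilizing controller therefore grows like $1/(2s-1)$ as $s\downarrow\frac12$. The obstruction comes from narrow wave packets whose intensity obeys a damped Constantin–Lax–Majda equation.

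## 1 Introduction and Problem Description

An axial compressor delivers its largest pressure rise at the edge of two instabilities. Surge is an oscillation of the mean flow, and rotating stall is a flow defect that travels around the annulus. Moore and Greitzer [1] modelled both by a PDE, and obtained a three-state model (MG3) by keeping one circumferential harmonic. The throttle control results closest to ours fall into three groups:

1. Feedback from mean flow and pressure for MG3 [2].
2. Feedback from pressure alone for MG3. Maggiore and Passino [3] obtained regional stability with a projected observer, and Arcak and Kokotović [4] obtained global stability.
3. Control of the PDE. Banaszuk, Hauksson and Mezić [5] globally stabilized equilibria to the right of the peak by a feedback that depends on the stall profile. Birnir and Hauksson [6] treated a model with added viscosity.

At the peak of the inviscid PDE, every stall harmonic is undamped, uncontrollable and invisible from the pressure in the linear approximation. We know of no earlier result that stabilizes this equilibrium from pressure alone, or that bounds from below the order of a controller that does so.

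We show that two controller states suffice for local stability in $H^1$ (Theorem 1), and that a timed start-up extends convergence to any given bounded set (Corollary 1). We also show that no smooth controller of finite order, using pressure, mean flow and finitely many harmonics, works for all $s>\frac12$ (Theorem 2). The upper and lower bounds on the order differ asymptotically by a factor of two. Smooth state feedback has no such limitation (Remark 2).

Both bounds use Shatah's normal form method [7]. Waves of nearly constant frequency, like those below, were analyzed for the Burgers–Hilbert equation in [8, 9]. The lower bound uses the complex Riccati structure discovered by Constantin, Lax and Majda [10]. It also borrows two devices from ill-posedness theory: modulated packets [11], and the amplification of a fine perturbation by a coarser flow [12].

Let $\phi$ and $\psi$ be the deviations of mean flow and pressure rise from the peak, and let $u$ be the deviation of the throttle flow. As in [3], $u$ is an unconstrained input. Let $g(t,\theta)=\sum_{k\ne0}g_k(t)e^{ik\theta}$ be the real stall profile, and write $\langle\cdot\rangle$ for the average over $\theta$. With potential flow in a long inlet duct, the normalized model [1, 5] is

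$$
\begin{aligned}
\dot\phi&=-\psi+\langle f(\phi+g)\rangle,\qquad \beta^2\dot\psi=\phi-u,\\
Mg_t+\lambda g_\theta&=f(\phi+g)-\langle f(\phi+g)\rangle,\qquad f(w)=-\tfrac32w^2-\tfrac12w^3 .
\end{aligned}\tag{1}
$$

Here $M$ multiplies the $k$th harmonic by $M_k=\mu+m/|k|$, and $\beta,\lambda,\mu,m$ are arbitrary positive constants. Put $R=\frac12\langle g^2\rangle$. Keeping only $k=\pm1$ gives the system in $(R,\phi,\psi)$ studied in [3], with $\sigma=3/(\mu+m)$.

Stall affects the mean flow through the pressure loss

$$
d=f(\phi)-\langle f(\phi+g)\rangle=\tfrac12\langle(3+3\phi+g)g^2\rangle .
$$

Thus $2R\le d\le4R$ whenever $3|\phi|+\sup|g|\le1$.

A *smooth controller of order $n\ge0$* is a system

$$
\dot x=\mathcal F(x,y),\qquad u=\mathcal U(x,y),\qquad x\in\mathbb R^n,\qquad y=(\psi,\phi,g_1,\dots,g_L),\tag{2}
$$

where $L$ is finite and $\mathcal F,\mathcal U$ are $C^2$ near the origin and vanish there. We write $X=(\phi,\psi,x)$ and

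$$
\|g\|_s^2=\sum_{k\neq0}|k|^{2s}|g_k|^2,\qquad |g|_A=\sum_k|g_k| .
$$

*Stability in $H^s$* refers to the closed-loop origin and the norm $|X|+\|g\|_s$. Our instability examples have smooth initial data, so they are meaningful for $s\le\frac12$ as well. The *surge loop* is the closed-loop system restricted to the invariant set $g=0$.

## 2 Normal Form of the Stall Dynamics

Replace $g(t,\theta)$ by $g(t,\theta+\lambda t/\mu)$. This preserves all our norms and only changes the phases of the measured harmonics. The stall equation becomes

$$
\dot g=i\Omega g+\mathcal N,\qquad 
\mathcal N=f'(\phi)Gg-\tfrac32(1+\phi)G(g^2)-\tfrac12G(g^3).\tag{3}
$$

The operators $G$ and $\Omega$ annihilate constants and multiply the $k$th harmonic by $1/M_k$ and by

$$
\omega_k=\kappa\operatorname{sgn}(k)/M_k,\qquad \kappa=\lambda m/\mu,
$$

respectively.

Let $\|\cdot\|$ denote either $|\cdot|_A$ or $\|\cdot\|_s$ with $s\ge0$. For functions of zero mean, Young's convolution inequality gives

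$$
\|gh\|\le C\big(|g|_A\|h\|+\|g\|\,|h|_A\big).\tag{4}
$$

For $s>\frac12$, splitting the Fourier series at $|k|=(\|g\|_s/\|g\|_0)^{1/s}$ and applying Cauchy–Schwarz gives

$$
R\le|g|_A^2\le CR^\gamma\|g\|_s^{1/s},\qquad \gamma=1-\frac1{2s}.\tag{5}
$$

For such $s$, the closed-loop system is therefore a locally Lipschitz ODE in $\mathbb R^{n+2}\times H^s$. By (4), $\|g\|_s$ cannot blow up while $\phi$ and $|g|_A$ remain bounded.

The function $t\mapsto\kappa t/(\mu t+m)$ is strictly concave on $[0,\infty)$ and vanishes at zero. Consequently,

$$
|\omega_j+\omega_l-\omega_{j+l}|\ge2\omega_1-\omega_2>0
$$

for $j,l\ge1$. The same bound holds whenever $j,l,j+l$ are nonzero, because $\omega$ is odd and two of $j,l,-(j+l)$ have the same sign. Hence the symmetric bilinear map defined by $B(g,h)_0=0$ and

$$
B(g,h)_k=\frac3{2M_k}\sum_{\substack{j+l=k\\ j,l\ne0}}\frac{g_jh_l}{i(\omega_j+\omega_l-\omega_k)},\qquad k\neq0,
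$$

satisfies the same estimate (4) as the product. Set

$$
v=g+B(g,g),\qquad \mathcal C(v)=-\tfrac12G(v^3)-3B\big(v,G(v^2)\big).
$$

**Lemma 1.** *While $|\phi|+|g|_A$ is sufficiently small, $\frac12\|g\|\le\|v\|\le2\|g\|$ and*

$$
\dot v=i\Omega v-3\phi Gv+\mathcal C(v)+\mathcal R,\qquad
\|\mathcal R\|\le C\big(\phi^2+|\phi||g|_A+|g|_A^3\big)\|g\|.\tag{6}
$$

*If $g\ne0$, then for $s\geq0$*

$$
\frac d{dt}\log\|v\|_s=-\vartheta(t)\phi+O(\phi^2+|g|_A^2),\qquad \frac3{\mu+m}\le\vartheta(t)\le\frac3\mu .\tag{7}
$$

*Proof.* The first claim follows from $\|B(g,g)\|\le C|g|_A\|g\|$. By the definition of $B$,

$$
\frac d{dt}B(g,g)=i\Omega B(g,g)+\tfrac32G(g^2)+2B(g,\mathcal N).
$$

Adding (3) gives

$$
\dot v-i\Omega v=-3\phi Gg+\mathcal C(g)-\tfrac32\phi^2Gg-\tfrac32\phi G(g^2)+2B\big(g,\mathcal N+\tfrac32G(g^2)\big).
$$

By (4), the last three terms obey the bound in (6). So does the error made by replacing $g$ with $v$ in the first two terms.

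For (7), take the $H^s$ inner product of (6) with $v$. The operator $i\Omega$ is skew, the symbol of $G$ lies in $[1/(\mu+m),1/\mu]$, and $\|\mathcal C(v)\|_s\le C|v|_A^2\|v\|_s$. ∎

## 3 Output Feedback Design

By (7), positive mean flow damps stall, and it must overcome a growth rate of order $|g|_A^2$. The pressure responds to $R$, which can be much smaller. We amplify this signal by a chain of $n\ge2$ integrators:

$$
\dot x_i=x_{i+1}-x_1^2x_i\quad(i<n),\qquad \dot x_n=\tilde\psi-x_1^2x_n .\tag{8}
$$

The commanded flow is $p=x_1^2$, and the control law is

$$
\psi_r=f(p)-\dot p,\qquad \tilde\psi=\psi_r-\psi,\qquad u=p-\beta^2\dot\psi_r-3\beta\tilde\psi .\tag{9}
$$

The derivatives in (9) are evaluated using (8). Thus $\psi_r=f(x_1^2)-2x_1x_2+2x_1^4$, and both $\dot x$ and $u$ are polynomials in $(x,\psi)$.

**Theorem 1.** *Let $n\ge2$ and $s>\frac12+\frac1{2n-1}$. The pressure feedback (8)–(9) makes the origin of (1) locally asymptotically stable in $H^s$.*

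*Proof.* The assumption on $s$ is equivalent to $\gamma(n+\frac12)>1$. Let $r=|X(0)|+\|g(0)\|_s$, and consider the maximal interval $[0,t_1)$ on which $|X|+\|g\|_s<\varepsilon$. Here $r<\varepsilon$, and $\varepsilon$ is small. The positive constants $c,C$ below do not depend on $r,\varepsilon,t_1$.

*Step 1: The pressure error detects stall.* Put $\tilde\phi=p-\phi$ and write $f(p)-f(\phi)=\nu(t)\tilde\phi$, where $\nu=O(\varepsilon)$. Then

$$
\dot{\tilde\phi}=\nu\tilde\phi-\tilde\psi+d,\qquad \beta^2\dot{\tilde\psi}=\tilde\phi-3\beta\tilde\psi .
$$

In the coordinates $q=(\beta\tilde\psi,\ \tilde\phi-\beta\tilde\psi)^\top$ this reads

$$
\beta\dot q=\begin{pmatrix}-2&1\\1+\beta\nu&-1+\beta\nu\end{pmatrix}q+\begin{pmatrix}0\\ \beta d\end{pmatrix}.
$$

For $|\beta\nu|\le0.1$ the off-diagonal entries are positive. The transition matrix therefore lies entrywise between those for $\beta\nu\equiv-0.1$ and $\beta\nu\equiv0.1$. The former has positive entries at positive times, and the latter decays exponentially. Since $2R\le d\le4R$, variation of constants gives

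$$
|\tilde\phi(t)|+|\tilde\psi(t)|\le Cre^{-ct}+C\int_0^te^{-c(t-t')}R(t')\,dt',\tag{10}
$$

$$
\tilde\psi(t)\ge c\int_{t-2}^{t-1}R-Ce^{-ct}\qquad(t\ge2).\tag{11}
$$

*Step 2: Stall forces the controller to act.* Let $P(t)=\int_0^tp$. We claim that

$$
\int_0^tR^\gamma\le C\big(1+P(t)\big).\tag{12}
$$

It suffices to bound $\int_IR^\gamma$ uniformly over intervals $I=[t_a,t_b]\subset[0,t_1)$ with $\int_Ip\le1$. On such an interval set $\xi=x_1\exp\int_{t_a}^tp$. From (8),

$$
\xi^{(n)}=\tilde\psi\exp\int_{t_a}^tp,\qquad \int_I\xi^2\le\frac{e^2-1}2 .
$$

Let $I'=[t_0,t_0+\ell]\subset I$ have length $\ell\ge4$ and distance at least $\ell$ from the endpoints of $I$. Choose a smooth cutoff $0\le\chi\le1$ supported in $[t_0-\ell/2,t_0+2\ell]$, equal to one on $[t_0,t_0+3\ell/2]$, and satisfying $|\chi^{(n)}|\le C\ell^{-n}$. On its support $t\ge\ell/2\geq 2$. Using (11), integrating by parts $n$ times, and applying Cauchy–Schwarz, we find

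$$
c\int_{I'}R\le\int\chi\,\xi^{(n)}+Ce^{-c\ell/2}\le C\ell^{1/2-n}.
$$

Hölder's inequality now yields

$$
\int_{I'}R^\gamma\le C\ell^{\,1-\gamma(n+1/2)} .
$$

For each $j\ge2$, the points of $I$ whose distance from $\partial I$ lies in $[2^{j+1},2^{j+2}]$ are covered by at most four such intervals with $\ell=2^j$. The exponent of $\ell$ is negative, so the sum over $j$ converges. The remaining points have measure at most $16$, and $R\le1$. This proves (12).

*Step 3: The stall profile stays small.* Since $\phi=p-\tilde\phi$ and $\phi^2\le\varepsilon(p+|\tilde\phi|)$, equation (7) gives

$$
\frac d{dt}\log\|v\|_s\le-cp+C\big(|\tilde\phi|+|g|_A^2\big).
$$

By (5), (10) and (12),

$$
\int_0^t\big(|\tilde\phi|+|g|_A^2\big)\le Cr+C\varepsilon^{1/s}\big(1+P(t)\big).\tag{13}
$$

Fixing $\varepsilon$ small enough, we conclude that

$$
\|g(t)\|_s\le Cre^{-cP(t)},\qquad |\tilde\phi|+|\tilde\psi|\le Cr.\tag{14}
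$$

*Step 4: The controller state stays small.* First suppose that $\tilde\psi=0$ in (8). Then $\xi=x_1e^P$ is a polynomial of degree less than $n$, and

$$
|x(t)|^2=\frac{\sum_{j<n}|\xi^{(j)}(t)|^2}{1+2\int_0^t\xi^2}.
$$

For $t\ge1$, rescaling to $[0,1]$ and equivalence of norms on polynomials bound the numerator by $Ct^{-1}\int_0^t\xi^2$. Hence $|x(t)|^2\le C/t$. Together with $|x(t)|\le C|x(0)|(1+t)^{n-1}$, this shows that the unforced chain is globally asymptotically stable.

A smooth system that is asymptotically stable with zero input is locally input-to-state stable [13]. That is, small initial states and small inputs give small states, which tend to zero if the input does. By (14), $\sup|x|\to0$ as $r\to0$, and then the same holds for $\phi$ and $\psi$. Thus $t_1=\infty$ for small $r$, and the origin is stable.

*Step 5: Convergence.* If $g(0)=0$, then $g\equiv0$. Otherwise, suppose that $P$ is bounded. By (13), both $|\phi|$ and $|g|_A^2$ are integrable. Equation (7) with $s=0$ then bounds $R$ away from zero, contradicting (12). Hence $P\to\infty$, and $\|g\|_s\to0$ by (14).

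In either case, (10) gives $\tilde\phi,\tilde\psi\to0$, and Step 4 gives $x\to0$. ∎

Large disturbances can be handled as in [6], by opening the throttle, waiting, and returning.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathcal B\subset\mathbb R^2\times H^s$ be bounded. There is a smooth command $p(t)$ on a finite interval with the following property. Applying (9) with this command, and then switching to (8)–(9) with $x=0$, drives every plant state in $\mathcal B$ to the origin.*

*Proof.* Every difference quotient of $f$ based at $p$ is at most $\Theta(p)=\frac32-\frac38(1+p)^2$. With $E=\sum M_k|g_k|^2$, equations (1) and (9) therefore give

$$
\tfrac12\frac d{dt}\big(\tilde\phi^2+\beta^2\tilde\psi^2+E\big)\le\Theta(p)(\tilde\phi^2+2R)-3\beta\tilde\psi^2,
\qquad \tfrac12\dot E\le2\Theta(\phi)R .
$$

Let $s'=\min(s,\frac34)$. Apply the same energy estimate to $g(\cdot+h)-g$, using $f'\le\frac32$, and integrate against $|h|^{-1-2s'}dh$. This gives

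$$
\|g(t)\|_{s'}\le Ce^{3t/(2\mu)}\|g(0)\|_{s'},
$$

independently of $p$. In particular, solutions do not blow up.

Hold $p$ at a large constant $p_0$. Then $\tilde\phi,\tilde\psi\to0$, and $R$ eventually decays at an exponential rate that tends to infinity with $p_0$. By (5) with exponent $s'$, we have $|g|_A\to0$. Since $f'(p_0)<0$, equations (3) and (4) then give $\|g\|_s\to0$. All these limits are uniform on $\mathcal B$.

After waiting long enough, lower $p$ to zero in unit time along a fixed smooth curve that is flat at both ends. Since $\tilde\phi=\tilde\psi=g=0$ is a solution during this ramp, continuous dependence places the final state in the domain of attraction of Theorem 1. ∎

**Remark 1.** The controller does not depend on $\lambda,\mu,m$. With $n=2$ it stabilizes the peak for every $s>\frac56$.

**Remark 2.** If the whole profile is measured, order two suffices for every $s>\frac12$. Take $n=2$ and replace the input $\tilde\psi$ in (8) by $\|g\|_s^2$. Step 2 gives $\int_{I'}\|g\|_s^2\le C\ell^{-3/2}$, and hence $\int_0^t\|g\|_s\le C(1+P)$. Since $|g|_A^2\le C\varepsilon\|g\|_s$, the remaining steps apply with this estimate in place of (12).

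## 4 Lower Bound on the Controller Order

**Theorem 2.** *Under any smooth controller (2) of order $n$, the origin of (1) is not Lyapunov stable in $H^s$ for*

$$
0<s<\frac12+\frac1{4n+8}.
$$

*If the linearization of the surge loop is Hurwitz, the same conclusion holds for every $0<s<1$.*

We construct two adjacent wave packets of width about $1/N$. The first amplifies the second by an arbitrarily large factor before the controller reacts. Lemma 2 describes the amplifying packet, and Lemma 3 realizes it in the closed-loop system.

Let $H$ be the periodic Hilbert transform, with symbol $-i\operatorname{sgn}k$, and put

$$
a=\frac9{\kappa\mu},\qquad b=\frac3{2\mu}.
$$

A family of functions $U(\tau,\theta)$, $0\le\tau\le T$, indexed by positive integers $N$, is called an *envelope* if $U$ and $U_\tau$ are bounded, uniformly in $N$ and $\tau$, in each of the norms

$$
|U|_{(j)}=\sum_k(1+|k|/N)^j|U_k|,\qquad j=0,1,2,\dots
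$$

These are Banach algebra norms. Thus envelopes are closed under products and exponentials, as well as under conjugation and $H$. If $F\in C_c^\infty(-2,2)$, then $F(N\theta)$, extended periodically from $[-\pi,\pi]$, is an envelope. Indeed, its Fourier coefficients are $\widehat F(k/N)/(2\pi N)$.

**Lemma 2.** *For every $\Lambda>0$ there are $T>0$ and a real $F\in C_c^\infty(0,2)$ such that the solutions of*

$$
\rho_\tau=-2a\rho H\rho-2b\rho^2,\qquad \rho(0,\theta)=F(N\theta)^2,\tag{15}
$$

*exist on $[0,T]$, form an envelope, and satisfy*

$$
-a\int_0^TH\rho(\tau,0)\,d\tau\ge\Lambda+1
$$

*for every $N$.*

*Proof.* Choose a real $\chi_1\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Choose a smooth real $\chi_2$ equal to zero on $(-\infty,\frac12]$ and to one on $[1,\infty)$. For large $J$, set

$$
F_0(z)=\chi_1(z)\chi_2(e^Jz),\qquad F=(\pi/J)^{1/2}F_0 .
$$

Differentiation gives

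$$
i\xi\widehat{F_0}(\xi)=\widehat{\chi_1'1_{z>0}}(\xi)+\widehat{\chi_2'}(e^{-J}\xi).
$$

Both transforms on the right are fixed Schwartz functions, $\widehat{\chi_2'}(0)=1$, and $|\widehat{F_0}|\le C$. Therefore

$$
\left|\widehat{F_0}(\xi)-\frac{1_{\{1\le|\xi|\le e^J\}}}{i\xi}\right|\le\frac C{1+\xi^2}+\frac{Ce^{-J}}{1+e^{-2J}\xi^2}.
$$

Up to an error bounded in $\ell^1$ uniformly in $N$ and $J$, the Fourier coefficients of $F_0(N\theta)$ are thus $1/(2\pi ik)$ for $N\le|k|\le Ne^J$ and zero otherwise. The same holds for $F_0^2$ and $F_0^4$, which have the same form. Consequently, at $\tau=0$,

$$
|\rho|_A=1+O(1/J),\qquad -H\rho|_{\theta=0}=1+O(1/J),\qquad |\rho^2|_A=O(1/J).\tag{16}
$$

Equation (15) is a locally Lipschitz ODE for the norm $|\cdot|_A$. Following [10], set $\zeta=(i-H)\rho$. This function has only nonnegative harmonics and satisfies

$$
|\zeta|_A=|\rho|_A,\qquad \operatorname{Im}\zeta^2=-2\rho H\rho,\qquad (i-H)\operatorname{Im}\zeta^2=\zeta^2+\langle\rho\rangle^2 .
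$$

Since $\langle\rho\rangle^2\le\langle\rho^2\rangle\le|\rho^2|_A$, applying $i-H$ to (15) gives

$$
|\zeta_\tau-a\zeta^2|_A\le(a+2b)|\rho^2|_A .
$$

Let $T=(1-e^{-\Lambda-2})/a$. As long as $\tau\le T$ and $|\rho|_A\le2e^{\Lambda+2}$, the formula

$$
\rho=\rho(0)\exp\Big(-2\int_0^\tau(aH\rho+b\rho)\Big)
$$

and (16) imply $|\rho^2|_A\le C_\Lambda/J$. The formula also gives $\rho(\tau,0)=0$, so $\zeta(\tau,0)=-H\rho(\tau,0)$ is real. Hence

$$
\frac{d^+}{d\tau}|\zeta|_A\le a|\zeta|_A^2+\frac{C_\Lambda}J,\qquad
\big|\zeta_\tau(\tau,0)-a\zeta(\tau,0)^2\big|\le\frac{C_\Lambda}J .
$$

Comparison with the scalar Riccati equation gives, as $J\to\infty$ and uniformly in $N$,

$$
|\zeta|_A\le\frac1{1-a\tau}+o(1),\qquad \zeta(\tau,0)=\frac1{1-a\tau}+o(1).
$$

For large $J$, the first estimate keeps $|\rho|_A$ strictly below $2e^{\Lambda+2}$, so the solution reaches $T$. The second gives $a\int_0^T\zeta(\tau,0)\,d\tau=\Lambda+2+o(1)$.

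Fix a sufficiently large $J$. The envelope bounds follow from $|\rho_\tau|_{(j)}\le C_j|\rho|_A|\rho|_{(j)}$ and Gronwall's inequality. ∎

Let $0<\alpha<1$. Call a controller *$\alpha$-slow* if the following holds for every $C_0$. Consider the closed-loop solutions on intervals $[0,t_1]$ that satisfy

$$
X(0)=0,\qquad t_1\le C_0N^\alpha,\qquad |d|\le C_0N^{-1-\alpha},\qquad |g_1|,\dots,|g_L|\le C_0/N .\tag{17}
$$

Then $\sup|X|+\int_0^{t_1}|\phi|\to0$ as $N\to\infty$, uniformly over these solutions.

**Lemma 3.** *Suppose that the controller is $\alpha$-slow and $0<s<(1+\alpha)/2$. For all $r,\Lambda>0$ there are a closed-loop solution with smooth initial profile and a time $t_*$ such that*

$$
X(0)=0,\qquad \|g(0)\|_s\le3r,\qquad \|g(t_*)\|_s\ge\tfrac12re^\Lambda .
$$

*Proof.* *Step 1: The two packets.* Take $T,F,\rho$ from Lemma 2. The function $-a\int_0^TH\rho\,d\tau$ has $\theta$-derivative $O(N)$. It is therefore at least $\Lambda$ on $|\theta|\le\ell/N$, for some $\ell>0$ independent of $N$. Decrease $\ell$ so that $[-\ell,\ell]$ misses the support of $F$, and choose a nonzero real $\chi\in C_c^\infty(-\ell,\ell)$. Define

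$$
\begin{aligned}
U_1&=F(N\theta)\exp\Big(-\int_0^\tau\big(aH\rho+(b+\tfrac{ia}2)\rho\big)\Big),\\
U_2&=\chi(N\theta)\exp\Big(-\int_0^\tau aH\rho\Big).
\end{aligned}
$$

These are envelopes, and

$$
|U_1|^2=\rho,\qquad U_1U_2=0,\qquad |U_2(T)|\ge e^\Lambda|U_2(0)|.
$$

Choose the carrier wave numbers

$$
K_2=\lceil N^{(1+\alpha)/(2s)}\rceil,\qquad K_1=\lceil\sqrt{NK_2}\rceil .
$$

Both $K_1/N$ and $K_2/K_1$ grow like a positive power of $N$. For $0<\eta\le1$, define $\delta$ by

$$
\delta\eta K_2^s\langle U_2(0)^2\rangle^{1/2}=r .\tag{18}
$$

For fixed $\eta$, this makes $\delta$ of order $N^{-\alpha/2}$. Put $t_*=T/\delta^2$, $\omega_*=\kappa/\mu$, and

$$
z_1=U_1(\delta^2t,\theta)e^{i(K_1\theta+\omega_*t)},\qquad
z_2=\eta U_2(\delta^2t,\theta)e^{i(K_2\theta+\omega_*t)},\qquad Z=2\operatorname{Re}(z_1+z_2).
$$

Below, constants $C$ are independent of $N$ and $\eta$, and $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. Errors in functions are measured in $|\cdot|_A$, uniformly on $[0,t_*]$.

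The harmonics $|k|>K_1/10$ of an envelope have total size $O(N^{-j})$ for every $j$. We call such errors negligible. In particular, $\langle Z\rangle$ is negligible. On an envelope times $e^{iK\theta}$ with $K\ge K_1$, the operator $H$ acts as $-i$ up to a negligible error, and $\Omega$ acts as $\omega_*$ up to $O(1/K_1)$.

Take $X(0)=0$ and $g(0)=\delta(Z(0)-\langle Z(0)\rangle)$. By (18), $\|\delta z_2(0)\|_s=r+o(1)$. Also $\|\delta z_1(0)\|_s\le C\delta K_1^sN^{-1/2}=o(1)$. Thus $\|g(0)\|_s\le3r$ for large $N$.

*Step 2: An approximate solution.* For $k\neq0$ we have $\mathcal C(v)_k=\sum_{j+l=k}c(j,l)v_j(v^2)_l$, with the bounded symbol

$$
c(j,l)=\frac1{M_k}\left(-\frac12+\frac{9i}{2M_l(\omega_j+\omega_l-\omega_k)}\right).
$$

The second term is omitted when $l=0$.

Let $|j|,|k|\to\infty$. If $j$ and $k$ have the same sign, then $\omega_j-\omega_k\to0$, while $M_l\omega_l=\kappa\operatorname{sgn}l$ exactly. If they have opposite signs, then $|l|\to\infty$ and $\omega_l-\omega_k\to0$. In both cases, uniformly in $l$,

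$$
c(j,l)=-\frac b3+\frac{ia}2\operatorname{sgn}(jlk)+o(1).
$$

Expand $\mathcal C(Z-\langle Z\rangle)$ trilinearly. Terms with at least two factors from $z_2,\bar z_2$ are $O(\eta^2)$, for both the exact and the limiting symbol. In all other terms, $|j|,|k|\ge K_1/2$ up to negligible errors. Hence

$$
\mathcal C(Z-\langle Z\rangle)=-\frac b3Z^3+\frac a2H\big(HZ\cdot H(Z^2)\big)+O(\eta^2)+o(1).
$$

The packets have disjoint supports. Up to negligible errors, we therefore have

$$
HZ=2\operatorname{Im}(z_1+z_2),\qquad H(Z^2)=2H\rho-iz_1^2+i\bar z_1^2+O(\eta^2).
$$

Multiplying out gives, with $c_0=\frac{ia}2-\frac b3$,

$$
\mathcal C(Z-\langle Z\rangle)=2\operatorname{Re}\Big[-a(H\rho)(z_1+z_2)-(b+\tfrac{ia}2)\rho z_1+c_0z_1^3\Big]+O(\eta^2)+o(1).\tag{19}
$$

Let $V$ be the zero-mean part of

$$
\delta Z+2\delta^3\operatorname{Re}\frac{c_0z_1^3}{2i\omega_*}.
$$

In $\dot V-i\Omega V$, the slow derivatives of $U_1,U_2$ reproduce the first two terms of (19), multiplied by $\delta^3$. The cubic correction reproduces the third. Replacing $\Omega$ by $\pm\omega_*$ costs $O(\delta/K_1)$, which is $o(\delta^3)$ because $\alpha<1$. Thus

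$$
|V|_A\le C_1\delta,\qquad |\dot V-i\Omega V-\mathcal C(V)|_A\le\delta^3\big(C\eta^2+o(1)\big).\tag{20}
$$

*Step 3: The controller does not react.* Fix a small $\varepsilon_0>0$. Let $t_1\le t_*$ be the largest time up to which

$$
|g|_A\le(C_1+1)\delta,\qquad |X|\le\varepsilon_0,\qquad \int_0^t|\phi|\le1 .\tag{21}
$$

On $[0,t_1]$, equation (7) with $s=0$ gives $R\le CR(0)\le C\delta^2/N$. The same bound holds for $|d|$.

For the measured harmonics, (3) gives

$$
\frac{d^+}{dt}|g_k|\le C|\phi||g_k|+CR .
$$

Since $|g_k(0)|\le C\delta/N$ and $t_1\le T/\delta^2$, it follows that $|g_k|\le C/N$. Thus (17) holds with some $C_0$ depending on $\eta$, and slowness gives

$$
\sup|X|+\int_0^{t_1}|\phi|=o(1).
$$

The group $e^{it\Omega}$ preserves $|\cdot|_A$, and $|v(0)-V(0)|_A\le C\delta^2$. By (6), (20) and variation of constants,

$$
|v(t)-V(t)|_A\le\delta\big(C\eta^2+o(1)\big)+C\delta^2\int_0^t|v-V|_A .
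$$

Gronwall's inequality and $|g-v|_A\le C\delta^2$ now give

$$
|g-V|_A\le\delta\big(C\eta^2+o(1)\big).\tag{22}
$$

Choose $\eta$ small and then $N$ large. All three inequalities in (21) are strict at $t_1$, so $t_1=t_*$.

*Step 4: Growth of the norm.* Let $Y=z_2(t_*)/\eta$. Both $\langle|Y|\rangle$ and $\langle|Y|^2\rangle$ are comparable to $1/N$, with constants independent of $\eta$. Moreover, $z_1(t_*)Y=0$ and $\langle Y^2\rangle$ is negligible. For small $\eta$ and large $N$, estimate (22) therefore gives

$$
|\langle g(t_*)\bar Y\rangle|\ge\tfrac34\delta\eta\langle|Y|^2\rangle .
$$

Up to a negligible error, the harmonics of $Y$ lie within $K_1/10$ of $K_2$. By Cauchy–Schwarz,

$$
|\langle g(t_*)\bar Y\rangle|\le(1+o(1))K_2^{-s}\|g(t_*)\|_s\langle|Y|^2\rangle^{1/2}.
$$

Combining these inequalities with $|Y|\ge e^\Lambda|U_2(0)|$ and (18) proves the lemma. ∎

*Proof of Theorem 2.* Let $A$ be the linearization of the surge loop, a matrix of size $n+2$. If it has an eigenvalue with positive real part, the origin is already unstable on $g=0$. Otherwise $\|e^{tA}\|\le C(1+t)^{n+1}$.

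Under (17), the $C^2$ assumption gives

$$
\dot X=AX+O(|X|^2+1/N)
$$

while $X$ is small. Thus $S(t)=\sup_{[0,t]}|X|$ satisfies

$$
S\le\Gamma(S^2+1/N),\qquad \Gamma=CN^{\alpha(n+2)} .
$$

If $\alpha<1/(2n+4)$, then $\Gamma^2/N\to0$. Since $S(0)=0$, continuity gives $S\le2\Gamma/N$ for large $N$. Hence

$$
\sup|X|+\int_0^{t_1}|\phi|\le CN^\alpha\Gamma/N\longrightarrow0,
$$

and the controller is $\alpha$-slow. If $A$ is Hurwitz, the same argument works with constant $\Gamma$, and the controller is $\alpha$-slow for every $\alpha<1$.

In each case, the stated range of $s$ allows a choice of $\alpha$ with $s<(1+\alpha)/2$. Apply Lemma 3 with $r=e^{-\Lambda/2}$ and let $\Lambda\to\infty$. The initial norms tend to zero, and the attained norms tend to infinity. ∎

Theorems 1 and 2 together give the growth of the required order.

**Corollary 2.** *For $\frac12<s\le1$, let $n^*(s)$ be the least order of a smooth controller (2) that makes the peak locally asymptotically stable in $H^s$. Then*

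$$
\frac1{2(2s-1)}-2\ \le\ n^*(s)\ \le\ \frac1{2s-1}+\frac32 .
$$

*The same bounds hold if only the pressure may be measured.*

**Remark 3.** Apart from the endpoint, the threshold in Theorem 1 is exact for the controller (8)–(9). Under (17), Step 1 of its proof gives $|\tilde\phi|+|\tilde\psi|\le CN^{-1-\alpha}$ while $X$ is small. Integrating (8), with $p\ge0$, then gives

$$
|x|\le CN^{-1+(n-1)\alpha},\qquad \int_0^{t_1}|\phi|\le CN^{-2+(2n-1)\alpha}+C/N .
$$

The controller is therefore $\alpha$-slow for $\alpha<2/(2n-1)$. By Lemma 3, the closed loop is unstable for $0<s<\frac12+\frac1{2n-1}$. The factor of two in Corollary 2 thus comes from a finite-dimensional question, which we leave open: how quickly can a stable smooth system amplify a small input?

**Remark 4.** Theorem 2 concerns growth of the $H^s$ norm. The solutions in Lemma 3 keep a small amplitude up to time $t_*$, and we do not claim that they develop into full stall cells. Nonsmooth controllers, time-varying controllers and pointwise flow sensors lie outside the class (2).

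## References

[1] F. K. Moore and E. M. Greitzer. A theory of post-stall transients in axial compression systems: Part I. *J. Eng. Gas Turbines Power*, 108:68–76, 1986.

[2] M. Krstić, D. Fontaine, P. V. Kokotović, and J. D. Paduano. Useful nonlinearities and global stabilization of bifurcations in a model of jet engine surge and stall. *IEEE Trans. Automat. Control*, 43, 1998.

[3] M. Maggiore and K. Passino. Output feedback control of jet engine stall and surge using pressure measurements. arXiv:math/0007101, 2000.

[4] M. Arcak and P. Kokotović. Observer-based control of systems with slope-restricted nonlinearities. *IEEE Trans. Automat. Control*, 46:1146–1150, 2001.

[5] A. Banaszuk, H. A. Hauksson, and I. Mezić. A backstepping controller for a nonlinear partial differential equation model of compression system instabilities. *SIAM J. Control Optim.*, 37:1503–1537, 1999.

[6] B. Birnir and H. A. Hauksson. Basic control for the viscous Moore–Greitzer partial differential equation. *SIAM J. Control Optim.*, 38:1554–1580, 2000.

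[7] J. Shatah. Normal forms and quadratic nonlinear Klein–Gordon equations. *Comm. Pure Appl. Math.*, 38, 1985.

[8] J. Biello and J. K. Hunter. Nonlinear Hamiltonian waves with constant frequency and surface waves on vorticity discontinuities. *Comm. Pure Appl. Math.*, 63, 2010.

[9] J. K. Hunter and M. Ifrim. Enhanced life span of smooth solutions of a Burgers–Hilbert equation. *SIAM J. Math. Anal.*, 44, 2012.

[10] P. Constantin, P. D. Lax, and A. Majda. A simple one-dimensional model for the three-dimensional vorticity equation. *Comm. Pure Appl. Math.*, 38, 1985.

[11] M. Christ, J. Colliander, and T. Tao. Asymptotics, frequency modulation, and low regularity ill-posedness for canonical defocusing equations. *Amer. J. Math.*, 125, 2003.

[12] J. Bourgain and D. Li. Strong ill-posedness of the incompressible Euler equation in borderline Sobolev spaces. *Invent. Math.*, 201, 2015.

[13] E. D. Sontag and Y. Wang. New characterizations of input-to-state stability. *IEEE Trans. Automat. Control*, 41, 1996.
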